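# A SHORT CONVERGENCE PROOF FOR RANDOM-DIRECTION MONTE CARLO SAMPLING

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Schmeiser and Chen for the random-direction (hit-and-run) sampler with target density $f$. The assumptions are theirs: the step-length density is positive on feasible steps and unchanged when step and direction are both reversed, the acceptance probability is positive, and detailed balance holds. Neither $f$ nor its support need be bounded. From every starting distribution, the law of the chain converges to the target in total variation, and the sample mean of every $f$-integrable function converges almost surely to its integral.

The proof rests on Doeblin's contraction inequality with a remainder term, which measures the set where the transition density is small. It uses no recurrence theory, small sets, coupling, or overlap estimate, and it quotes no ergodic theorem.

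**Keywords:** Doeblin's inequality, hit-and-run, law of large numbers, Markov chain, Metropolis's method, total variation.

## 1 Introduction

We study the estimation of $E_f(h)=\int h(x)f(x)\,dx$, for a density $f$ on $R^k$, by averaging $h$ along a Markov chain that moves in random directions. Belisle, Romeijn and Smith [1990] proved convergence of such a chain for bounded densities on bounded open regions. Schmeiser and Chen [1991] removed both boundedness restrictions. Their main result has two parts: convergence in total variation from any start (their Theorem 4.2), and almost sure convergence of the sample mean (their Theorem 4.3). They establish Harris recurrence through the potential kernel and then quote the limit theorems of Revuz [1975].

Several other routes are now available. Tierney [1994] treats Metropolis chains within the theory of Harris recurrence. Roberts and Rosenthal [2004] use small sets and coupling. Kulik and Scheutzow [2014] combine a coupling with a recurrence lemma. Asmussen and Glynn [2011] obtain Harris recurrence briefly from Birkhoff's ergodic theorem.

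The closest work, and the most elementary earlier proof we know, is that of Forré [2026]. Writing $\phi$ for the target distribution, his argument has five steps.

1. A quantitative positivity lemma is proved for the kernel.
2. Any two laws bounded by $M\phi$ are shown to acquire a common minorant whose mass depends only on $M$ and the kernel.
3. The distance between two such laws is assumed to have a positive limit. The positive and negative parts of their difference are renormalized, and step 2 yields a contradiction.
4. General starting laws are handled by truncation.
5. Birkhoff's theorem is quoted and applied to the sample mean.

We replace steps 1–3 by a single inequality, Lemma 4.1, which holds for every signed measure of mass zero and is proved in a few lines. The resulting argument is direct and gives an explicit error bound. We keep step 4, and with it the observation that a bound by a multiple of $\phi$ is preserved by the chain. In place of step 5 we give a short argument in full.

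The convergence theorems are known, and several ingredients are borrowed. Subtracting a fixed measure from the kernel is Doeblin's device; see Cañizo and Mischler [2021, Section 2]. Lower bounds that hold up to a small error appear in Lasota and Yorke [1982], and contraction up to a remainder is the idea behind the weak Poincaré inequalities of Röckner and Wang [2001]. For the sample mean we adapt Garsia's [1965] argument with maxima of partial sums, in the form given by Katok and Hasselblatt [1995, Section 4.1]. Passing from the stationary start to every start through a shift-invariant event is also standard [Meyn and Tweedie, 1993, Section 17.1]. Our contribution is the reduction to Lemma 4.1. No result from these works is used in the proofs.

Section 2 states the algorithm and the assumptions. Section 3 gives the transition kernel, which is computed in Appendix A. Section 4 proves both parts of the theorem, and Section 5 discusses the scope of the argument.

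## 2 The Sampler and Its Assumptions

Let $f$ be a probability density carried by a Borel set $S\subset R^k$, and let $\phi(dx)=f(x)\,dx$. All given functions are real-valued and jointly Borel in their arguments. For each $x\in S$ and unit vector $v$, let $g(\cdot\mid v,x)$ be a probability density on $R$.

**Algorithm 1**

step 0. Draw $X_0$ from a probability measure $\mu$ on $S$, possibly a point mass.

step 1. Given $X_n=x$, draw $v$ uniformly from the unit sphere $\partial B$.

step 2. Draw $\lambda$ from $g(\cdot\mid v,x)$ and put $y=x+\lambda v$.

step 3. If $y\in S$, let $X_{n+1}=y$ with probability $a(y\mid x)$. In all other cases let $X_{n+1}=x$.

step 4. Increase $n$ by one and repeat from step 1.

Schmeiser and Chen take $g$ to be concentrated on $\{\lambda:x+\lambda v\in S\}$, which is a special case. For distinct $x,y\in S$, abbreviate
$$\gamma(x,y)=g\Big(\|y-x\|\ \Big|\ \frac{y-x}{\|y-x\|},\,x\Big).$$
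Throughout Sections 3 and 4 we assume the conditions of their Corollary 3.1:

**(C1)** $g(-\lambda\mid -v,x)=g(\lambda\mid v,x)$.

**(C2)** $g(\lambda\mid v,x)>0$ whenever $x+\lambda v\in S$, and $0<a(y\mid x)\le 1$ for $x,y\in S$.

**(C3)** $\gamma(x,y)\,a(y\mid x)\,f(x)=\gamma(y,x)\,a(x\mid y)\,f(y)$ for distinct $x,y\in S$.

Since $f$ is positive at some point of $S$, (C2) and (C3) make it positive on all of $S$.

## 3 The Transition Kernel and Its Invariant Measure

Let $K$ be the transition kernel of Algorithm 1, and let $C_k$ be the surface area of $\partial B$, with $C_1=2$. We write $Ku(x)=\int u(y)K(x,dy)$ and $\nu K=\int\nu(dx)K(x,\cdot)$.

**Theorem 3.1** *For every $x\in S$,*
$$K(x,dy)=q(x,y)\,\phi(dy)+r(x)\,\delta_x(dy),\tag{3.1}$$
*where*
$$q(x,y)=\frac{2\,\gamma(x,y)\,a(y\mid x)}{C_k\,\|y-x\|^{k-1}f(y)}\quad(y\ne x),\qquad r(x)=1-\int_S q(x,y)\,\phi(dy).$$

**Proof:** This is a change to polar coordinates, carried out in Appendix A. ■

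Since $\phi$ has no atoms, we may set $q(x,x)=1$. The next corollary contains all that we need about the algorithm.

**Corollary 3.1** *We have $q>0$ on $S\times S$, $0\le r<1$ on $S$, and $\phi K=\phi$.*

**Proof:** Condition (C2) gives $q>0$, and hence $r<1$. By (3.1) and Tonelli's theorem, every finite measure $\nu$ satisfies
$$\nu K(dy)=r(y)\,\nu(dy)+\Big(\int_S q(x,y)\,\nu(dx)\Big)\phi(dy).\tag{3.2}$$
By (C3), $q$ is symmetric. For $\nu=\phi$ the integral in (3.2) therefore equals $1-r(y)$, and $\phi K=\phi$. ■

## 4 Convergence Results

After two lemmas, we prove convergence in total variation in Theorem 4.1 and convergence of the sample mean in Theorem 4.2. These are Theorems 4.2 and 4.3 of Schmeiser and Chen, respectively.

For a finite signed measure $\sigma$, the total variation norm is
$$\|\sigma\|=|\sigma|(S)=\sup_{|u|\le1}\int u\,d\sigma .$$
For $0<t<1$, define
$$e_t(x)=\phi\{y:q(x,y)<t\},\qquad \rho(t)=\int_S e_t\,d\phi=(\phi\otimes\phi)\{q<t\}.$$
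Because $q>0$, we have $\rho(t)\to0$ as $t\to0$. Doeblin's classical condition is that $e_t\equiv 0$ for some $t$. The first lemma keeps $e_t$ as a remainder.

**Lemma 4.1** *If $\sigma(S)=0$ and $0<t<1$, then*
$$\|\sigma K\|\le(1-t)\,\|\sigma\|+2t\int_S e_t\,d|\sigma|.\tag{4.1}$$

**Proof:** The signed measure $K(x,\cdot)-t\phi$ has mass $1-t$. It becomes nonnegative when we add $t\phi$ restricted to $\{y:q(x,y)<t\}$, a measure of mass $te_t(x)$. Its norm is therefore at most $1-t+2te_t(x)$. Since $\sigma(S)=0$, every Borel $u$ with $|u|\le1$ satisfies
$$\int u\,d(\sigma K)=\int\Big(Ku-t\int u\,d\phi\Big)d\sigma\le\int(1-t+2te_t)\,d|\sigma|.\qquad ■$$

The remainder in (4.1) carries the same factor $t$ as the gain, so $t$ cancels under iteration. The second lemma controls the integral that is left.

**Lemma 4.2** *For every starting measure $\mu$ and every $\varepsilon>0$, there are $m$ and $C<\infty$ such that, for all $n\ge m$ and all Borel $u:S\to[0,1]$,*
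$$\int u\,d(\mu K^n)\le C\int u\,d\phi+\varepsilon.\tag{4.2}$$

**Proof:** By (3.2) and induction, $\mu K^m=r^m\mu+w_m\phi$ for some $\phi$-integrable $w_m\ge0$. Hence
$$\mu K^m\le C\phi+\eta,\qquad\text{where }\ \eta=r^m\mu+(w_m-C)^+\phi .$$
Since $r<1$, dominated convergence lets us choose first $m$ and then $C$ so that $\eta(S)\le\varepsilon$. Applying $K^{n-m}$ gives $\mu K^n\le C\phi+\eta K^{n-m}$, and the last measure has mass at most $\varepsilon$. ■

**Theorem 4.1** *Under (C1)–(C3), for every starting measure $\mu$,*
$$\lim_{n\to\infty}\|\mu K^n-\phi\|=0.$$

**Proof:** Fix $\varepsilon>0$, take $m$ and $C$ from Lemma 4.2, and put $\sigma_n=\mu K^n-\phi$. Then $\sigma_n(S)=0$, $\sigma_{n+1}=\sigma_nK$, and $|\sigma_n|\le\mu K^n+\phi$. For $n\ge m$, inequality (4.1) together with (4.2) for $u=e_t$ gives
$$\|\sigma_{n+1}\|\le(1-t)\,\|\sigma_n\|+2t\,\big[(C+1)\rho(t)+\varepsilon\big].$$
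Iterating from $\|\sigma_m\|\le2$, we obtain
$$\|\sigma_n\|\le2(1-t)^{n-m}+2(C+1)\rho(t)+2\varepsilon.\tag{4.3}$$
Let $n\to\infty$, then $t\to0$, and then $\varepsilon\to0$. ■

We turn to the sample mean. Let $P_\mu$ be the law of the path $(X_0,X_1,\dots)$, with $P_x=P_{\delta_x}$, and let $\theta$ be the shift on paths. Since $\phi K=\phi$, the shift preserves $P_\phi$.

**Theorem 4.2** *Under (C1)–(C3), if $\int_S|h|f\,dx<\infty$, then for every starting measure $\mu$ and every fixed $j_0\ge0$,*
$$\lim_{n\to\infty}\frac1{n-j_0+1}\sum_{j=j_0}^n h(X_j)=E_f(h)\qquad P_\mu\text{-a.s.}$$

**Proof:** Replacing $\mu$ by $\mu K^{j_0}$, we may take $j_0=0$. Fix $\varepsilon>0$ and define
$$\psi=h-E_f(h)-\varepsilon,\qquad T_n=\sum_{j=0}^{n-1}\psi(X_j),\qquad M_n=\max_{0\le j\le n}T_j,\qquad A=\Big\{\sup_nT_n=\infty\Big\},$$
with $T_0=0$. It suffices to prove $P_\mu(A)=0$. Indeed, off $A$ the upper limit of the sample mean is at most $E_f(h)+\varepsilon$, and we can apply this to both $h$ and $-h$ with $\varepsilon=1,\frac12,\frac13,\dots$.

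Since $T_{n+1}=\psi(X_0)+T_n\circ\theta$, we have $\theta^{-1}A=A$. The Markov property and Theorem 4.1 give
$$P_\mu(A)=\int_S P_x(A)\,(\mu K^n)(dx)\longrightarrow P_\phi(A).$$
Thus $P_\mu(A)$ has the same value $c$ for every $\mu$, point masses included.

The same recursion gives $M_{n+1}=\max\{0,\ \psi(X_0)+M_n\circ\theta\}$, that is,
$$M_{n+1}-M_n\circ\theta=\max\{\psi(X_0),\,-M_n\circ\theta\}.$$
Since $M_n\ge0$, the right side is at most $|\psi(X_0)|$ in absolute value. On $A$ it tends to $\psi(X_0)$. Each $M_n$ is $P_\phi$-integrable, and $\theta$ preserves both $P_\phi$ and $A$. By dominated convergence,
$$0\le\int_A(M_{n+1}-M_n)\,dP_\phi=\int_A(M_{n+1}-M_n\circ\theta)\,dP_\phi\longrightarrow\int_A\psi(X_0)\,dP_\phi .$$
The limit equals $\int_S\psi(x)P_x(A)\,\phi(dx)=-\varepsilon c$. Therefore $c=0$. ■

## 5 Discussion

The proof is quantitative. If $\mu\le C\phi$, then (4.2) holds with $m=0$ and $\varepsilon=0$, so (4.3) becomes
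$$\|\mu K^n-\phi\|\le2(1-t)^n+2(C+1)\,(\phi\otimes\phi)\{q<t\},\qquad 0<t<1.$$
When $q\ge t$ everywhere, this is Doeblin's geometric bound.

The saving over Forré's proof does not come from the special form of the sampler, because the same argument yields the convergence assertion of his general criterion [Forré, 2026, Theorem A]. Let $K$ be any Markov kernel with invariant probability $\phi$. Suppose the absolutely continuous part of $K^N(x,\cdot)$ has a jointly measurable $\phi$-density $q_N(x,\cdot)$. The criterion assumes that, as $N\to\infty$,

(i) $\int q_N(x,y)\,\phi(dy)\to1$ for every $x$, and

(ii) $\phi\{y:q_N(x,y)=0\}\to0$ for $\phi$-almost every $x$.

By (i), $\mu K^m$ is a measure with a $\phi$-density plus a measure whose mass tends to zero, which is all that the proof of Lemma 4.2 needs. Lemma 4.1 uses only $K(x,\cdot)\ge q(x,\cdot)\phi$, so it applies to $K^N$ and $q_N$. Iterating as before, and noting that $\|\mu K^n-\phi\|$ is nonincreasing, we obtain
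$$\lim_{n\to\infty}\|\mu K^n-\phi\|\le2(C+1)\,(\phi\otimes\phi)\{q_N<t\}+2\varepsilon .$$
Let $t\to0$, then $N\to\infty$ using (ii), and then $\varepsilon\to0$. The proof of Theorem 4.2 then carries over unchanged.

## Appendix A: Proof of Theorem 3.1

Fix $x\in S$ and a Borel set $D\subset S\setminus\{x\}$. Let $F(y)=a(y\mid x)$ on $D$ and $F(y)=0$ elsewhere. Let $s$ be surface measure on $\partial B$, which is counting measure when $k=1$. By steps 1–3 of Algorithm 1,
$$K(x,D)=\frac1{C_k}\int_{\partial B}\int_{-\infty}^{\infty}F(x+\lambda v)\,g(\lambda\mid v,x)\,d\lambda\,s(dv).$$
By (C1), the substitution $(\lambda,v)\mapsto(-\lambda,-v)$ shows that $\lambda<0$ and $\lambda>0$ contribute equally. For $\lambda>0$, polar coordinates $y=x+\lambda v$ give $dy=\lambda^{k-1}d\lambda\,s(dv)$. Hence
$$K(x,D)=\frac2{C_k}\int_D\frac{\gamma(x,y)\,a(y\mid x)}{\|y-x\|^{k-1}}\,dy=\int_D q(x,y)\,\phi(dy).$$
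The chain never leaves $S$, so the remaining mass $r(x)$ lies at $x$. ■
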